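# Minimax Rates for Robust Stochastic Principal Component Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the fitting of a $d$-dimensional subspace of $\mathbb R^D$ to a stream of $T$ samples that contains outliers, using the convex REAPER objective. Goes, Zhang, Arora and Lerman bounded the excess risk of their robust online method by $\sqrt{d(D-d)/T}$. We determine the minimax excess risk up to absolute constants, for all $D$, $d$, $T$ and every value of the optimal risk $F^*$. With $k=D-d$ and $\kappa=k\ln(D/k)\le d$, it is $\min\{k/D,\sqrt{\kappa F^*/T}+\kappa/T\}$. A one-pass algorithm that does not know $F^*$ attains this rate. For hyperplanes the worst-case rate is $\sqrt{\ln D/(DT)}$, whereas the best earlier bound known to us is $1/\sqrt T$.

## 1 Introduction

Principal Component Analysis (PCA) summarizes a distribution on $\mathbb R^D$ by the $d$-dimensional subspace with the smallest mean squared residual. Squaring gives outliers a large influence, and a standard remedy is to average the unsquared residuals instead. The resulting problem is not convex, but it has a natural convex relaxation, REAPER [10]. Write $k=D-d$ for the codimension. The stochastic form of the relaxation is

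$$F^*=\min_{Q\in\mathcal Q}F(Q),\qquad F(Q)=\mathbb E_x\|Qx\|,\qquad \mathcal Q=\{Q=Q^\top:\ 0\preccurlyeq Q\preccurlyeq I,\ \operatorname{tr}Q=k\}.\tag{1}$$

Here $Q$ stands in for the projector onto the orthogonal complement of the subspace. We fix the scale by assuming $\|x\|\le1$, and we assume nothing else about the distribution.

For large data sets one would like to solve (1) in a single pass over $T$ independent samples. Goes, Zhang, Arora and Lerman did so with matrix exponentiated gradient updates. In the scaling of (1), their guarantee [7, Lemma 3.1] is

$$\mathbb EF(\hat Q)-F^*\le\sqrt{dk/T}.\tag{2}$$

This bound grows with the ambient dimension, and it does not improve when the subspace fits well. For the squared loss, both defects can be removed [14, 20]. The arguments use the linearity of that loss in the projector, and they do not apply to the nonsmooth loss in (1).

In this paper we show that the robust objective can nevertheless be learned at the same rate as the squared one. Let

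$$\Lambda=\ln(D/k),\qquad \kappa=k\Lambda .$$

Then $\ln2\le\kappa\le d$, and $F^*\le F(kI/D)\le k/D$. Our main result, Theorem 3.6, is a one-pass algorithm with

$$\mathbb EF(\hat Q)-F^*\le C\min\left\{\frac kD,\ \sqrt{\frac{\kappa F^*}{T}}+\frac\kappa T\right\}\tag{3}$$

for an absolute constant $C$. Theorem 4.1 gives a matching lower bound for all estimators, including batch ones, throughout the parameter range.

To interpret $F^*$, suppose that a fraction $\varepsilon$ of the points are arbitrary outliers, and that the inliers have mean distance $\sigma$ from some $d$-dimensional subspace. Then $F^*\le\varepsilon+\sigma$, so the excess risk is $O(\sqrt{d(\varepsilon+\sigma)/T}+d/T)$ in every ambient dimension.

## 2 Review of Relevant Work

We draw on two lines of research: stochastic algorithms for robust subspace recovery, and risk bounds that scale with the optimal risk. We describe both and then state the tools that we use.

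### 2.1 Stochastic Approaches for REAPER

REAPER is due to Lerman, McCoy, Tropp and Zhang [10]. For $k=1$ it has the same optimal value as the Geometric Median Subspace program of Zhang and Lerman [23].

The best earlier distribution-free bound for (1) that we know of comes from projected stochastic gradient descent (SGD). The set $\mathcal Q$ has Frobenius radius $\sqrt{dk/D}$ about $kI/D$, so the analysis of Zinkevich [24] improves (2) to $\sqrt{dk/(DT)}$. Bounds of this type appear for PCA in [14], for REAPER in Maunu, Yu and Lerman [12], and for a weighted squared residual in Gogate et al. [8]. Table 1 compares the rates.

**Table 1:** Excess risk for (1), up to absolute constants.

| | General $d$ | $d\le D/2$ | $d=D-1$ |
|---|---|---|---|
| Goes et al. [7] | $\sqrt{dk/T}$ | $\sqrt{dD/T}$ | $\sqrt{D/T}$ |
| Projected SGD | $\sqrt{dk/(DT)}$ | $\sqrt{d/T}$ | $1/\sqrt T$ |
| This paper | $\sqrt{\kappa F^*/T}+\kappa/T$ | $\sqrt{dF^*/T}+d/T$ | $\sqrt{F^*\ln D/T}+(\ln D)/T$ |
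| This paper, worst $F^*$ | $\sqrt{\kappa k/(DT)}$ | $\sqrt{d/T}$ | $\sqrt{\ln D/(DT)}$ |

Thus (3) is never of larger order than the SGD bound, and it is of smaller order whenever $F^*=o(1)$. This holds for every distribution when $k=o(D)$.

Nonconvex methods can converge linearly when the inliers lie on a subspace and satisfy a stability condition [9, 12]. Those results concern exact recovery under a model and are not comparable with (3).

### 2.2 Bounds That Scale with the Optimal Risk

For the linear loss $x^\top Qx$, Warmuth and Kuzmin [20] proved the regret bound that corresponds to (3). Nie, Kotłowski and Warmuth [14] proved its optimality.

Srebro, Sridharan and Tewari [18] obtained bounds that scale with the optimal risk for smooth losses. They also showed that, in dimension $2T$, the absolute loss forces the rate $1/\sqrt T$ even when the optimal risk is zero. Hence small-loss bounds for general nonsmooth convex losses, which are studied by Sakaue [16], must grow polynomially with the number of variables. Problem (1) has about $D^2/2$ variables, while $\kappa\le\min\{d,k\ln D\}$.

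Closest to our techniques is the work on $\ell_1$ regression. Yang et al. [22] and Durfee, Lai and Sawlani [5] precondition SGD using the data, the latter by means of Lewis weights. Sakaue and Yoshida [17] use Lewis weights to prove small-loss bounds in random order. We also learn the geometry from the data. The new steps are Lemmas 3.2 and 3.3, which use the trace constraint to replace the dimension by $k$.

### 2.3 Notation and Tools

We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$. The singular values of $A$ are $\sigma_1(A)\ge\sigma_2(A)\ge\cdots$, padded with zeros, and $\|A\|_*$ is their sum. We put $\|A\|_\Gamma=\|A\Gamma^{1/2}\|_F$ and $\Sigma=\mathbb E\,xx^\top$, and we fix a minimizer $Q^*$ of (1).

Our algorithms read the stream in blocks of $n$ samples. For a matrix $A$ with $D$ columns, define

$$L(A)=n\,\mathbb E_x\|Ax\|,\qquad \hat L(A)=\sum_{t\le n}\|Ax_t\|,\qquad S=\sum_{t\le n}x_tx_t^\top,\qquad B=nF^*.$$

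If $0\preccurlyeq Q\preccurlyeq I$, then $\|Qx\|^2\le x^\top Qx\le\|Qx\|\le1$. In particular, $\hat L(Q^*)$ has mean $B$ and variance at most $B$. To pass from row vectors to matrices we use the identity

$$\|Ax\|=\sqrt{\pi/2}\;\mathbb E_\gamma|\gamma^\top Ax|,\qquad\gamma\sim\mathcal N(0,I).\tag{4}$$

#### 2.3.1 Mirror Descent

Let $K$ be a compact convex set of matrices. Let $R\ge0$ be differentiable and strictly convex, with Bregman divergence $\Delta_R$. Given vectors $g_t$ with $\|g_t\|\le1$, mirror descent starts at $A^{(1)}=\arg\min_KR$ and sets

$$A^{(t+1)}=\arg\min_{A\in K}\ \eta\,g_t^\top Ax_t+\Delta_R(A,A^{(t)}).\tag{5}$$

For $U\in K$, the optimality condition gives

$$\eta\, g_t^\top(A^{(t+1)}-U)x_t\le\Delta_R(U,A^{(t)})-\Delta_R(U,A^{(t+1)})-\Delta_R(A^{(t+1)},A^{(t)}).$$

Summing, and using $\Delta_R(U,A^{(1)})\le R(U)$, we obtain

$$\eta\sum_tg_t^\top(A^{(t)}-U)x_t\le R(U)+\sum_t\omega(A^{(t)},x_t),\tag{6}$$

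where

$$\omega(A,x)=\sup_H\big\{\eta\|Hx\|-\Delta_R(A+H,A)\big\}.$$

Unless stated otherwise we take $g_t=A^{(t)}x_t/\|A^{(t)}x_t\|$, with $0/0=0$. Suppose that (5) is run on $n$ fresh samples, and that $n\,\mathbb E_x\omega(A,x)\le\eta^2v$ for all $A\in K$. By (6) and convexity, the average $\bar A$ of $A^{(1)},\dots,A^{(n)}$ satisfies

$$\mathbb EL(\bar A)\le\mathbb E\sum_t\|A^{(t)}x_t\|\le L(U)+\frac{R(U)}\eta+\eta v\qquad(U\in K).\tag{7}$$

We treat convex programs such as (5) as solved exactly. Memory refers to the real numbers retained between samples.

#### 2.3.2 Lewis Weights

For a finite family $\mathcal Y=(y_i)$ of nonzero vectors, put $N(A)=\sum_i\|Ay_i\|$. Let $N_J(A)$ be the same sum restricted to $i\in J$. The $\ell_1$ Lewis weights [4, 11] are positive numbers $\tau_i$ satisfying

$$\tau_i^2=y_i^\top\Omega^+y_i,\qquad\Omega=\sum_i\frac{y_iy_i^\top}{\tau_i},\qquad\sum_i\tau_i\le D.$$

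The vectors $u_i=(\Omega^+)^{1/2}y_i/\tau_i$ have unit norm, and $\Omega^{1/2}=\sum_iy_iu_i^\top$. This identity and the Cauchy–Schwarz inequality give

$$\|A\Omega^{1/2}\|_*\le N(A),\qquad N_J(A)\le\Big(\sum_{i\in J}\tau_i\Big)^{1/2}\|A\Omega^{1/2}\|_F.\tag{8}$$

We use the following theorem of Cohen and Peng [4], as stated in [15, Section 2]. With probability at least $1-\delta$, sampling and rescaling $m_0=O(D\varepsilon^{-2}\ln(D/(\varepsilon\delta)))$ vectors according to their Lewis weights preserves $\sum_i|w^\top y_i|$ within a factor $1\pm\varepsilon$ for all $w$.

Merge-and-reduce [1, 21] applies this theorem to a stream. One stores groups of $m_0$ vectors. Whenever two groups have the same level, their union is reduced to one group of the next level. For $n$ samples there are at most $\nu=\lceil\log_2(2n)\rceil$ levels and at most $n$ reductions.

Take $\varepsilon=1/(4\nu)$ and $\delta=n^{-2}$, and multiply the final vectors by $(1-\varepsilon)^{-\nu}$. Since $((1+\varepsilon)/(1-\varepsilon))^\nu<2$, identity (4) shows that with probability at least $1-1/n$ the resulting family satisfies

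$$\hat L(A)\le N(A)\le2\hat L(A)\qquad\text{for all }A.\tag{9}$$

We call this family the *sketch*. It contains $O(D\ln^4(Dn))$ vectors.

#### 2.3.3 Concentration Inequalities

Let $K$ be a compact set of row vectors containing $0$, and let $\Xi=\sup_{w\in K}(L(w)-\hat L(w))$. With independent random signs $\xi_t$, symmetrization and contraction [2, Chapter 11] give

$$\mathbb E\,\Xi\le2\,\mathbb E\sup_{w\in K}\sum_{t\le n}\xi_t\,wx_t.\tag{10}$$

Suppose that $\|w\|\le\beta$ and $n\,w\Sigma w^\top\le v$ on $K$. Bousquet's inequality [2, Chapter 12] implies that, with probability at least $1-e^{-u}$,

$$\Xi\le2\,\mathbb E\,\Xi+\sqrt{2vu}+2\beta u.\tag{11}$$

Finally, independent bounded symmetric random matrices satisfy $\mathbb E\operatorname{tr}\exp(\sum_tX_t)\le\operatorname{tr}\exp(\sum_t\ln\mathbb Ee^{X_t})$ [19, Lemma 3.4]. Since $\mathbb Ee^{-xx^\top}\preccurlyeq I-\Sigma/2$, it follows that $\mathbb E\operatorname{tr}\exp(n\Sigma/2-S)\le D$. Let $Y$ be the positive part of $n\Sigma/2-S-\Lambda I$. Using $u_+\le e^u$, we get

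$$n\Sigma\preccurlyeq2(S+\Lambda I+Y),\qquad\mathbb E\operatorname{tr}Y\le De^{-\Lambda}=k.\tag{12}$$

## 3 Minimax Optimal Stochastic Algorithms

We give two methods. Each uses the first block of the stream to construct a regularizer for (5). The first is optimal when $d\le D/2$, and the second when $k\le D/2$.

### 3.1 Robust Preconditioned SGD

This method rests on the inequality $\operatorname{tr}(Q^*SQ^*)\le\hat L(Q^*)$. It says that if the fit is good, then $Q^*$ is small in the norm defined by the data.

Let $T\ge3$ and $n=\lfloor T/3\rfloor$. After the first block, set

$$\lambda=1+\frac1d\sum_{j>d}\sigma_j(S),\qquad\Gamma=S+\lambda I,\qquad R(Q)=\frac12\operatorname{tr}(QSQ^\top)+\frac\lambda2\|I-Q\|_F^2.$$

Apart from the added $1$, this is the ridge parameter of Cohen, Musco and Musco [3]. With $K=\mathcal Q$, update (5) becomes

$$Q^{(t+1)}=\mathcal P_\Gamma\left(Q^{(t)}-\eta\,\frac{Q^{(t)}x_tx_t^\top\Gamma^{-1}}{\|Q^{(t)}x_t\|}\right),\tag{13}$$

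where $\mathcal P_\Gamma$ is the projection onto $\mathcal Q$ in the norm $\|\cdot\|_\Gamma$.

On the second block, run (13) with $\eta=1$, and record $\hat B=\sum_t\|Q^{(t)}x_t\|$ and $\hat V=\sum_tx_t^\top\Gamma^{-1}x_t$. On the third block, restart with $\eta=\sqrt{(\hat B+d)/(\hat V+d)}$, and return the average iterate $\hat Q$.

**Theorem 3.1.** *For every $1\le d<D$, this method satisfies*

$$\mathbb EF(\hat Q)-F^*\le8\sqrt{dF^*/n}+8d/n.$$

*Proof.* Put $R^*=R(Q^*)$ and $V=n\operatorname{tr}(\Sigma\Gamma^{-1})$. Since $\Delta_R(A+H,A)=\frac12\|H\|_\Gamma^2$, we have $\omega(A,x)\le\frac12\eta^2x^\top\Gamma^{-1}x$. Thus (7) holds, conditionally on the earlier blocks, with $v=V/2$.

We first bound $R^*$. We have $\|I-Q^*\|_F^2\le d$ and

$$\sum_{j>d}\sigma_j(S)=\min_{Q\in\mathcal Q}\operatorname{tr}(QS)\le\hat L(Q^*).$$

Hence $R^*\le\hat L(Q^*)+d/2$, and $\mathbb E(R^*)^2\le(B+d)^2$.

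We bound $V$ by exchangeability, as is done for ridge regression in [13]. For a fresh sample $x$, construct $\lambda'$ and $\Gamma'$ from $S'=S+xx^\top$. Then $\lambda'\le\lambda+1$, so $\Gamma'\preccurlyeq\Gamma+2I\preccurlyeq3\Gamma$. Moreover,

$$\operatorname{tr}(S'\Gamma'^{-1})\le d+\frac1{\lambda'}\sum_{j>d}\sigma_j(S')\le2d.$$

Since $\Gamma'$ is a symmetric function of the $n+1$ samples, $\mathbb EV\le3n\,\mathbb E\,x^\top\Gamma'^{-1}x\le6d$.

It remains to control the step size. Let $X$ be a sum of $n$ adapted variables in $[0,1]$, each with conditional mean at least $\mu/n$. Then $\mathbb Eu^X\le e^{-(1-u)\mu}$ for $0<u\le1$. Therefore

$$\mathbb E\frac1{X+d}=\int_0^1u^{d-1}\,\mathbb Eu^X\,du\le\min\Big\{\frac1d,\frac1\mu\Big\}\le\frac2{\mu+d}.$$

Let $\mathbb E_1$ denote expectation given the first block. The last bound applies to $\hat B$ with $\mu=B$, because every iterate has risk at least $F^*$. It applies to $\hat V$ with $\mu=V$. Also $\mathbb E_1\hat V=V$, and $\mathbb E_1\hat B\le B+R^*+V/2$ by (7). By Cauchy–Schwarz,

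$$\mathbb E_1\frac1\eta\le\sqrt{\frac{2(V+d)}{B+d}},\qquad\mathbb E_1\eta\le\sqrt{\frac{2(B+R^*+V/2+d)}{V+d}}.$$

Apply (7) to the third block, and use Cauchy–Schwarz once more:

$$\mathbb EL(\hat Q)-B\le\mathbb E\Big[\frac{R^*}\eta+\frac{\eta V}2\Big]\le\big(\sqrt{14}+\sqrt{15}\big)\sqrt{d(B+d)}.$$

Dividing by $n$ proves the theorem. □

This method uses $O(D^2)$ memory and at most one projection per sample.

### 3.2 Robust Mirror Descent with Lewis Weights

In this subsection $k\le D/2$, so that $\Lambda>1/2$. To replace $d$ by $k\Lambda$, we add to the regularizer an entropy of the residual norms $\|Ay_i\|$.

#### 3.2.1 The Regularizer

Fix a family $\mathcal Y$ with Lewis weights $\tau_i$, a matrix $S_0\succcurlyeq0$ and a number $\lambda>0$. Put $\Gamma=S_0+\lambda I$ and $\alpha=k/D$, and define

$$\psi(r)=\int_0^r\ln\Big(1+\frac{\min\{u,2\}}\alpha\Big)du,\qquad R(A)=\sum_i\lambda\tau_i\,\psi\Big(\frac{\|Ay_i\|}{\lambda\tau_i}\Big)+\frac12\|A\|_\Gamma^2.\tag{14}$$

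The function $\psi$ is a shifted entropy, similar to that of [6], which we continue linearly beyond $r=2$. Since $\psi'\le\ln(1+2D/k)\le3\Lambda$,

$$0\le R(A)\le3\Lambda N(A)+\tfrac12\|A\|_\Gamma^2.\tag{15}$$

For a real number $s\ge k$, we call $(\mathcal Y,S_0,\lambda)$ *admissible at level $s$* if

1. $\|AS_0\|_*\le N(A)$ for all $A$, and
2. $N(Q)\ge\lambda\operatorname{tr}Q$ whenever $0\preccurlyeq Q\preccurlyeq I$ and $\operatorname{tr}Q>s$.

Admissibility persists when $s$ increases. By scaling, condition 2 holds with $s=k$ whenever $\lambda k\le\min_{\mathcal Q}N$. The optimal value of the problem therefore supplies a valid $\lambda$.

The linear continuation of $\psi$ gives the factor $\ln(D/k)$ in (15), but it provides no curvature at large residuals. The next lemma shows that we can do without those residuals.

**Lemma 3.2.** *Let $(\mathcal Y,S_0,\lambda)$ be admissible at level $s$, and let $J$ be an index set with $\sum_{i\in J}\tau_i\le s$. Then there are vectors $z_i$ and a matrix $Z$ such that*

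$$I=\sum_{i\notin J}\Gamma^{-1/2}y_iz_i^\top+Z,\qquad\|z_i\|\le\frac4{\sqrt\lambda},\qquad\|Z\|_F\le4\sqrt s.\tag{16}$$

*Proof.* Let $A\ne0$ be a $D\times D$ matrix, and put $\theta=\|A\|_F/\sqrt s$. Obtain $Q$ from $(A^\top A)^{1/2}/\theta$ by truncating its eigenvalues at $1$. Then $\theta N(Q)\le N(A)$, and condition 2 gives $\operatorname{tr}Q\le s+N(Q)/\lambda$. Hence

$$\|A\|_*=\theta\operatorname{tr}Q+\sum_j(\sigma_j(A)-\theta)_+\le\theta s+\frac{N(A)}\lambda+\frac{\|A\|_F^2}\theta=\frac{N(A)}\lambda+2\sqrt s\,\|A\|_F.$$

Now write $A\Gamma^{1/2}=(AS_0+\lambda A)\Gamma^{-1/2}$. Condition 1 and $\Gamma\succcurlyeq\lambda I$ yield

$$\|A\Gamma^{1/2}\|_*\le\frac2{\sqrt\lambda}N(A)+2\sqrt s\,\|A\|_\Gamma.\tag{17}$$

Next we remove $J$ from the right-hand side. Let $q=\lceil4s\rceil$ and $\sigma_j=\sigma_j(A\Omega^{1/2})$. Let $M$ be diagonal in a left singular basis of $A\Omega^{1/2}$, with $j$th entry $\sigma_q/\sigma_j$ if $\sigma_j>\sigma_q$, and $1$ otherwise. Then $0\preccurlyeq M\preccurlyeq I$ and $\operatorname{rank}(I-M)\le q-1\le4s$.

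The singular values of $MA\Omega^{1/2}$ are $\min\{\sigma_j,\sigma_q\}$, so

$$\|MA\Omega^{1/2}\|_F^2\le\sigma_q\|MA\Omega^{1/2}\|_*\le\frac1q\|MA\Omega^{1/2}\|_*^2.$$

By (8), $N_J(MA)\le\frac12N(MA)$. Consequently $N(MA)\le2N_{J^c}(MA)\le2N_{J^c}(A)$. The rank bound gives $\|(I-M)A\Gamma^{1/2}\|_*\le2\sqrt s\,\|A\|_\Gamma$. Applying (17) to $MA$, we conclude that

$$\operatorname{tr}(A\Gamma^{1/2})\le\|A\Gamma^{1/2}\|_*\le\frac4{\sqrt\lambda}N_{J^c}(A)+4\sqrt s\,\|A\|_\Gamma.$$

The matrices $X=\sum_{i\notin J}\Gamma^{-1/2}y_iz_i^\top+Z$, with $z_i$ and $Z$ bounded as in (16), form a compact convex set. The right-hand side above is the maximum of $\operatorname{tr}(A\Gamma^{1/2}X)$ over this set. Since $A\Gamma^{1/2}$ is arbitrary, no hyperplane separates $I$ from the set, so $I$ belongs to it. □

**Lemma 3.3.** *Let $(\mathcal Y,S_0,\lambda)$ be admissible at level $s$, let $R$ be given by (14), and let $0<\eta\le\lambda/24$. Let $A$ have any number of rows and satisfy $N(A)\le\lambda s$. Then there is a matrix $W$ with $0\preccurlyeq W\preccurlyeq I/\lambda$ and $\operatorname{tr}(W\Gamma)\le48s$ such that*

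$$\omega(A,x)\le\eta^2x^\top Wx\qquad\text{for all }\|x\|\le1.$$

*Proof.* Consider first the convex function $h(v)=\psi(\|v\|)$. At a point of norm $r<2$, each eigenvalue of its Hessian is $\psi''(r)$ or $\psi'(r)/r$. Both are at least $1/(\alpha+r)$.

Let $\|v\|\le1$ and $\rho=\alpha+\|v\|\le3/2$. On the ball of radius $\rho/2$ about $v$, the Hessian is at least $2I/(3\rho)$. Thus $\Delta_h(v+e,v)\ge\|e\|^2/(3\rho)$ for $\|e\|\le\rho/2$. By convexity along rays, $\Delta_h(v+e,v)\ge\|e\|/6$ for $\|e\|\ge\rho/2$. In both cases,

$$a\|e\|\le\Delta_h(v+e,v)+\rho a^2\qquad(0\le a\le1/6).\tag{18}$$

Let $J=\{i:\|Ay_i\|>\lambda\tau_i\}$. Then $\sum_{i\in J}\tau_i\le N(A)/\lambda\le s$, so Lemma 3.2 provides $z_i$ and $Z$. For $i\notin J$, put $\rho_i=\alpha\lambda\tau_i+\|Ay_i\|$. These numbers sum to at most $\lambda k+\lambda s\le2\lambda s$. Therefore

$$G=\sum_{i\notin J}\rho_iz_iz_i^\top+Z^\top Z\quad\text{satisfies}\quad\operatorname{tr}G\le32s+16s=48s.$$

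Let $\Pi$ be the spectral projector of $G$ for the eigenvalues above $1$, and set

$$W=\Gamma^{-1/2}\big[(I-\Pi)G(I-\Pi)+\Pi\big]\Gamma^{-1/2}.$$

The matrix in brackets is $G$ with its eigenvalues truncated at $1$. This gives both bounds on $W$.

Given $x$, let

$$u=\Gamma^{-1/2}x,\qquad u'=(I-\Pi)u,\qquad a_i=z_i^\top u',\qquad\zeta=Zu'+\Pi u.$$

By (16), $x=\sum_{i\notin J}a_iy_i+\Gamma^{1/2}\zeta$. Since $\|u\|\le\lambda^{-1/2}$, we have $\eta|a_i|\le4\eta/\lambda\le1/6$.

Fix $H$. For each $i\notin J$, apply (18) with $v=Ay_i/(\lambda\tau_i)$, $e=Hy_i/(\lambda\tau_i)$ and $a=\eta|a_i|$, and multiply by $\lambda\tau_i$. The terms of $\Delta_R$ with $i\in J$ are nonnegative, so

$$\begin{aligned}
\eta\|Hx\|&\le\sum_{i\notin J}\eta|a_i|\,\|Hy_i\|+\tfrac12\|H\|_\Gamma^2+\tfrac12\eta^2\|\zeta\|^2\\
&\le\Delta_R(A+H,A)+\eta^2\Big(\sum_{i\notin J}\rho_ia_i^2+\|Zu'\|^2+\|\Pi u\|^2\Big).
\end{aligned}$$

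The expression in parentheses equals $x^\top Wx$. □

#### 3.2.2 Empirical and Population Risks

The algorithm will read $\lambda$ off the empirical optimum. We must therefore show that the empirical risk does not seriously underestimate the population risk. This also follows from Lemma 3.3.

**Lemma 3.4.** *There are absolute constants $C_0\ge2$ and $c>0$ with the following property. Let $\lambda\ge C_0\Lambda$ and $s\ge k$. Suppose that $L(Q)\ge\lambda\operatorname{tr}Q$ whenever $0\preccurlyeq Q\preccurlyeq I$ and $\operatorname{tr}Q>s$. Then, with probability at least $1-e^{-c\lambda\sqrt s}$,*

$$L(Q)\le2\hat L(Q)+\frac\lambda4(s+\operatorname{tr}Q)\qquad\text{for all }0\preccurlyeq Q\preccurlyeq I.\tag{19}$$

*Proof.* Fix a deterministic finite family $\mathcal Y$ with $L\le N\le2L$. To see that one exists, note that $w\mapsto\mathbb E|w^\top x|$ is a norm on the range of $\Sigma$. Its empirical versions converge uniformly on the unit sphere of that range. A large enough sample, suitably rescaled, therefore works for row vectors, and by (4) for all matrices.

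Since $\|A\,n\Sigma\|_*\le L(A)$, the triple $(\mathcal Y,n\Sigma,\lambda)$ is admissible at level $s$. Let $\Gamma=n\Sigma+\lambda I$ and

$$K=\{w\in\mathbb R^{1\times D}:\ N(w)\le\lambda s,\ \|w\|_\Gamma^2\le\lambda s\}.$$

By (15), $R\le4\Lambda\lambda s$ on $K$.

Run (5) on $K$ with $g_t=-\xi_t$ and $\eta=\sqrt{\lambda\Lambda}/24$. Each term $\xi_tA^{(t)}x_t$ has mean zero, and Lemma 3.3 gives $n\,\mathbb E_x\omega(w,x)\le48\eta^2s$ on $K$. Inequality (6) holds for all $U\in K$ simultaneously, so

$$\mathbb E\sup_{w\in K}\sum_{t\le n}\xi_t\,wx_t\le\frac{4\Lambda\lambda s}\eta+48\eta s=98s\sqrt{\lambda\Lambda}.$$

Apply (10), and then (11) with $\beta=\sqrt s$, $v=\lambda s$ and $u=c\lambda\sqrt s$. With the stated probability,

$$\Xi\le\lambda s\big(392/\sqrt{C_0}+\sqrt{2c}+2c\big)\le\lambda s/20,$$

provided that $C_0$ is large enough and $c$ small enough.

On this event, rescaling a row vector $w$ so that it lies in $K$ shows that

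$$L(w)-\hat L(w)\le\tfrac1{20}\big(2L(w)+\sqrt{\lambda s}\,\|w\|_\Gamma\big).$$

Substitute $w=\sqrt{\pi/2}\,\gamma^\top Q$ and average over $\gamma$. We have $\mathbb E_\gamma\|w\|_\Gamma\le2\|Q\|_\Gamma$, and

$$2\sqrt{\lambda s}\,\|Q\|_\Gamma\le\lambda s+\|Q\|_\Gamma^2\le\lambda s+L(Q)+\lambda\operatorname{tr}Q.$$

Hence $\frac{17}{20}L(Q)\le\hat L(Q)+\frac\lambda{20}(s+\operatorname{tr}Q)$, which implies (19). □

#### 3.2.3 The Algorithm

Let $T\ge2$, $n=\lfloor T/2\rfloor$ and $\lambda_0=8C_0\Lambda$. From the first block, compute $S$, the sketch $\mathcal Y$, and $b=\min_{\mathcal Q}N$. There are two branches.

**(a)** If $b\le\lambda_0k$, let $\tilde Q$ maximize $\operatorname{tr}Q$ subject to $0\preccurlyeq Q\preccurlyeq I$ and $N(Q)\le\lambda_0\operatorname{tr}Q$. Its trace $\hat s$ is at least $k$. Return $\hat Q=k\tilde Q/\hat s$.

**(b)** If $b>\lambda_0k$, set $\lambda=b/k$, and define $R$ by (14) with $S_0=S$. Run (5) on the second block with

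$$K=\{Q\in\mathcal Q:N(Q)\le16b\},\qquad\eta=\sqrt{\lambda\Lambda}/24.$$

Return the average iterate $\hat Q$.

**Theorem 3.5.** *If $k\le D/2$, this method satisfies*

$$\mathbb EF(\hat Q)-F^*\lesssim\sqrt{\kappa F^*/n}+\kappa/n.$$

*Proof.* We must show that $\mathbb EL(\hat Q)-B\lesssim\sqrt{\kappa B}+\kappa$. Let $\mathcal E$ be the event (9). Since $L(\hat Q)\le n$, the complement of $\mathcal E$ contributes at most $1$ to $\mathbb EL(\hat Q)$.

*Step 1: a constant-factor bound.* We claim that

$$\mathbb E\big[L(\hat Q)^2\,\mathbf 1_{\mathcal E}\big]\lesssim(B+\kappa)^2.\tag{20}$$

Let $\lambda_1=\max\{C_0\Lambda,B/k\}\ge1$. If $B/k\ge C_0\Lambda$, put $s_1=k$. Otherwise, let $Q_1$ maximize the trace subject to $0\preccurlyeq Q\preccurlyeq I$ and $L(Q)\le\lambda_1\operatorname{tr}Q$, and put $s_1=\operatorname{tr}Q_1$. Then $s_1\ge k$, because $Q^*$ is feasible.

In both cases, Lemma 3.4 applies to $\lambda_1$ and every $s\ge s_1$. Let $\Theta$ be the least number $2^j$, $j\ge0$, for which (19) holds with parameters $\lambda_1$ and $2^js_1$. Then $\mathbb P(\Theta>2^j)\le\exp(-c2^{j/2})$, so $\mathbb E\Theta^4\lesssim1$.

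In branch (b), write $\tilde Q=\hat Q$ and $\hat s=k$. On $\mathcal E$, both branches satisfy

$$\hat L(\hat Q)\le N(\hat Q)\le\lambda_0k+16b\le\lambda_0k+32\hat L(Q^*).$$

Apply (19) to $\tilde Q$ and multiply by $k/\hat s$. This gives

$$L(\hat Q)\le2\lambda_0k+64\hat L(Q^*)+\frac{\lambda_1k}4\Big(1+\Theta\,\frac{s_1}{\hat s}\Big).\tag{21}$$

Suppose that $\hat s<s_1$. Then $s_1>k$, so $Q_1$ is defined and $\lambda_0=8\lambda_1$. Moreover $N(Q_1)>\lambda_0s_1$. Otherwise we would have $b\le N(kQ_1/s_1)\le\lambda_0k$, and branch (a) would give $\hat s\ge s_1$. On $\mathcal E$, it follows that $\hat L(Q_1)>4\lambda_1s_1$.

Since $\mathbb Ee^{\hat L(Q_1)}\le e^{2L(Q_1)}\le e^{2\lambda_1s_1}$, this last event has probability at most $e^{-s_1}$. Thus

$$\mathbb E\big[(s_1/\hat s)^4\,\mathbf 1_{\mathcal E}\big]\le1+s_1^4e^{-s_1}\lesssim1.$$

Squaring (21) and applying Cauchy–Schwarz proves (20). This proves the theorem when $B\le4\lambda_0k$, since then $B\lesssim\kappa$.

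*Step 2: the case $B>4\lambda_0k$.* Now $\lambda_1=B/k$ and $s_1=k$. The event

$$\mathcal G=\mathcal E\cap\{\Theta=1\}\cap\{\hat L(Q^*)\le2B\}$$

depends only on the first block and its sketch. By Lemma 3.4 and Chebyshev's inequality,

$$\mathbb P(\mathcal E\setminus\mathcal G)\le e^{-cB/k}+1/B\lesssim\kappa/B.$$

By (20) and Cauchy–Schwarz, $\mathcal E\setminus\mathcal G$ contributes $O(\sqrt{\kappa B})$ to $\mathbb EL(\hat Q)$.

On $\mathcal G$, every $Q\in\mathcal Q$ satisfies $B\le L(Q)\le2N(Q)+B/2$. Hence

$$\lambda_0k<B/4\le b\le N(Q^*)\le4B\le16b.$$

So branch (b) is taken and $Q^*\in K$. By (15),

$$R(Q^*)\le48\Lambda b+\tfrac12(16b+b)\le65\Lambda b.$$

We have $\|AS\|_*\le\hat L(A)\le N(A)$ and $\lambda k=\min_{\mathcal Q}N$. Thus $(\mathcal Y,S,\lambda)$ is admissible at level $k$, and hence at level $16k$. Also $\lambda\ge\max\{1,\Lambda\}$, so Lemma 3.3 applies at every $Q\in K$ with $s=16k$. Together with (12), it gives

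$$n\,\mathbb E_x\omega(Q,x)\le\eta^2\operatorname{tr}(W\,n\Sigma)\le2\eta^2\operatorname{tr}\big(W(\Gamma+Y)\big)\le2\eta^2(768k+\operatorname{tr}Y).$$

By (7), on $\mathcal G$ the conditional expectation of $L(\hat Q)-B$ is at most

$$\frac{65\Lambda b}\eta+2\eta(768k+\operatorname{tr}Y)\lesssim\sqrt{\kappa B}\,\Big(1+\frac{\operatorname{tr}Y}k\Big).$$

Since $\mathbb E\operatorname{tr}Y\le k$, the proof is complete. □

This method uses $O(D^2\ln^4(DT))$ memory. Each update is a convex program whose size is polynomial in $D$ and $\ln T$.

### 3.3 The Combined Method

If $T<3$ or $T\le D\Lambda$, return $kI/D$. Otherwise, use the method of Section 3.1 when $d\le D/2$, and the method of Section 3.2 when $d>D/2$.

**Theorem 3.6 (Main theorem).** *Let $1\le d<D$ and $T\ge1$. The combined method takes only $D$, $d$ and $T$ as parameters, makes one pass, and returns $\hat Q\in\mathcal Q$. For every distribution on the unit ball,*

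$$\mathbb EF(\hat Q)-F^*\le C\min\left\{\frac kD,\ \sqrt{\frac{F^*\,k\ln(D/k)}T}+\frac{k\ln(D/k)}T\right\},$$

*where $C$ is an absolute constant.*

*Proof.* If $T<3$ or $T\le D\Lambda$, the excess risk is at most $k/D\lesssim\kappa/T$. Otherwise $\kappa/T\le k/D$, so the second term of the minimum is at most $2k/D$. It therefore suffices to bound the excess risk by a multiple of that term.

For $d>D/2$ this is Theorem 3.5. For $d\le D/2$ it follows from Theorem 3.1, because $\kappa\ge k(1-k/D)=kd/D\ge d/2$. □

## 4 Lower Bounds

We now show that no estimator improves on Theorem 3.6 by more than a constant factor. We then show that minimizing the empirical risk is not enough to attain it.

### 4.1 Arbitrary Estimators

As in the regret lower bounds of [14], we use distributions on groups of coordinate vectors.

**Theorem 4.1.** *Let $1\le d<D$, $T\ge1$ and $0\le\ell\le k/D$. For every estimator $\hat Q\in\mathcal Q$ based on $T$ samples, there is a distribution on the unit ball with $F^*\le\ell$ and*

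$$\mathbb EF(\hat Q)-F^*\ge\frac r{250},\qquad r=\min\left\{\frac kD,\ \sqrt{\frac{\kappa\ell}T}+\frac\kappa T\right\}.$$

*Proof.* If $k\le d$, let $q=k$, $m=\lfloor D/k\rfloor$ and $D'=D$. If $k>d$, let $q=d$, $m=2$ and $D'=2d$. In both cases,

$$m\ge2,\qquad q\ln m\ge\kappa/2,\qquad D'/q\le2D/k.$$

Put $p=\ell/(16q)$ and $\varepsilon=r/(16q)$. Then $D'(p+\varepsilon)\le1/4$.

Choose $q$ disjoint groups of $m$ indices in $\{1,\dots,D'\}$. Mark one index in each group, uniformly and independently. Give the coordinate vector $e_i$ probability

- $p_i=p$ if $i$ is marked;
- $p_i=p+\varepsilon$ if $i\le D'$ is unmarked;
- $p_i=0$ if $i>D'$.

Put the remaining mass at the origin. Let $J$ consist of the marked indices and the indices above $D'$, so that $|J|=k$.

We have $F(Q)\ge\sum_ip_iQ_{ii}$, with equality for diagonal $Q$. Hence $F^*=qp\le\ell$. Since $\sum_{i\notin J}Q_{ii}=\sum_{i\in J}(1-Q_{ii})$,

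$$F(Q)-F^*\ge\frac\varepsilon2\sum_i|Q_{ii}-\mathbf 1_J(i)|.$$

In each group, guess that the marked index is the one maximizing $\hat Q_{ii}$. Every wrong guess contributes at least $1$ to the last sum.

Fix a group, and condition on the other marks and on any randomness of the estimator. Let $P_j$ be the law of one sample when the $j$th index of the group is marked. Let $P_0$ be the law when no index of the group is marked. These laws differ by $\varepsilon$ at one coordinate vector and at the origin, so

$$\chi^2(P_j\,\|\,P_0)\le\frac{2\varepsilon^2}{p+\varepsilon}=\frac{r^2}{8q(\ell+r)}.$$

The definition of $r$ gives $r^2\le r\sqrt{\kappa\ell/T}+r\kappa/T$, and hence $r^2\le2\kappa(\ell+r)/T$. Therefore $T\chi^2(P_j\|P_0)\le\kappa/(4q)\le\frac12\ln m$.

Let $E_j$ be the event that the guess is $j$. By Cauchy–Schwarz, the probability of a correct guess is

$$\frac1m\sum_jP_j^{\otimes T}(E_j)\le\frac1m\sum_j\sqrt{m^{1/2}\,P_0^{\otimes T}(E_j)}\le m^{-1/4}\le2^{-1/4}.$$

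Averaged over the marks, the excess risk is thus at least $\frac12\varepsilon q(1-2^{-1/4})\ge r/250$. Some choice of marks attains at least this average. □

### 4.2 Empirical Risk Minimization

Take $k=1$ and $T\ge D$. Let $x$ be uniform on the unit sphere with probability $D/(2T)$, and let $x=0$ otherwise. Then $F^*\le F(I/D)=1/(2T)$, so Theorem 3.6 gives excess risk $O((\ln D)/T)$.

By Markov's inequality, with probability at least $1/2$ fewer than $D$ samples are nonzero. Any unit vector $u$ orthogonal to them then gives a minimizer $uu^\top$ of the batch REAPER objective. Its population risk is of order $\sqrt D/T$. For large $D$, an exact batch minimizer can therefore be worse than the one-pass method by a factor of order $\sqrt D/\ln D$. This is why branch (a) maximizes the trace before rescaling.

## 5 Conclusion

Theorems 3.6 and 4.1 determine the minimax excess risk of stochastic REAPER up to absolute constants, as a function of $D$, $d$, $T$ and the optimal risk. The rate has the same form as for ordinary PCA, although the loss is not smooth. It is attained in one pass, with memory within logarithmic factors of $D^2$.

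Like (2), our bounds concern the relaxed objective and hold in expectation. We have not optimized the constants in Section 3.2 or tested the methods numerically, and our updates cost more than those of [7]. We leave open whether one eigendecomposition per sample suffices for the optimal rate, and whether the corresponding regret bound holds for adversarial sequences.
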